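\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\CI}{\mathbb{C}_{\rm I}}
\newcommand{\nb}{\bar n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{\|#1\|_{\rm s}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
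\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Identification for Colored Gaussian Channels with Unknown Covariance and Unknown ISI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic identification under a peak power constraint over Gaussian channels with inter-symbol interference (ISI) and colored noise, when neither terminal knows the impulse response or the noise covariance. At codeword length $n$, the response has $\sim n^{\kappa}$ bounded taps and obeys a logarithmic bound on its fades that permits spectral nulls. The eigenvalues of the covariance lie in $\sim[n^{-\mu},n^{\mu/2}]$. For $\kappa+\mu/2<1$ we prove that the class of all such channels has capacity exactly $\min\{1/2-\mu/4,\,1-\kappa-\mu/2\}$ in the scale $2^{(n\log n)R}$. Salariseddigh and Deppe had obtained the bounds $(1-2(\kappa+\mu))/4$ and $1+\kappa+\mu/2$ for a single known channel with $\kappa+\mu<1/2$. For $\kappa+\mu/4\le1/2$ we also determine the capacity for every compact convex set of such covariances and every set of such responses that includes one of bounded energy. It is given by the volume of the union of the noise ellipsoids. It equals the capacity of the worst covariance in the set when the noise is stationary, and it can be strictly smaller otherwise.
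\end{abstract}

\section{Introduction}

An identification receiver \cite{AD89} has one message in mind and must decide whether that message was sent. With a deterministic encoder and a Gaussian channel, the number of messages that can be handled in $n$ channel uses grows like $2^{(n\log n)R}$ \cite{SPBD}. The largest possible $R$ is the deterministic identification (DI) capacity. For white noise, galaxy codes raised the achievable rate from $1/4$ to $3/8$ \cite{Galaxy}. Colomer, Deppe, Boche and Winter then showed that the capacity is $1/2$ and that it can be reached without knowing the parameters of the white-noise channel \cite{CDBW}. Huffmann and Boche obtained the value $1/2$ for a broad class of additive Gaussian noise processes with memory \cite{HB}. A converse for known linear Gaussian channels, in terms of the largest gain of the whitened channel, appears in \cite{CDBWrr}. Fading without channel state information is treated in \cite{Li}.

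Salariseddigh and Deppe studied channels whose impulse response has $n^\kappa$ taps, first with white noise \cite{SDisi} and then with a covariance whose eigenvalues may spread over $\sim[n^{-\mu},n^{\mu/2}]$ \cite{SD}. For a known channel without spectral nulls and for $\kappa+\mu<1/2$, the main theorem of \cite{SD} is
\begin{equation}\label{eq:old}
\frac{1-2(\kappa+\mu)}{4}\le \CI\le 1+\kappa+\frac{\mu}{2}.
\end{equation}
Its decoder uses the exact response and the exact covariance. A general covariance has about $n^2/2$ free entries and cannot be learned from one block. It is therefore natural to ask what can be achieved when only the hypotheses of the theorem are known. This is a compound channel problem, of the kind studied for transmission in \cite{RV}.

In this paper we solve that problem, under a weaker condition on the frequency response and for all $\kappa+\mu/2<1$. The capacity of the whole class is
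\[
\min\Big\{\frac12-\frac\mu4,\ 1-\kappa-\frac\mu2\Big\}
\]
(Theorem~\ref{th:all}). In the parameter range of \eqref{eq:old} the first term is the smaller one. There, one code serves all the channels at a rate that exceeds the lower bound in \eqref{eq:old} by at least $1/4$ and does not depend on $\kappa$. The second term takes over when $\kappa+\mu/4>1/2$. It is a loss that occurs only if the response and the covariance are both unknown, and its converse uses the deep fades that our condition allows. For $\kappa+\mu/4\le 1/2$, Theorem~\ref{th:vol} gives the capacity under any compact convex constraint on the covariance, provided some admissible response has bounded energy. To our knowledge, neither formula has appeared before.

Our codebook uses the nested spheres and projective tests of \cite{Galaxy,CDBW}, including the device from \cite{CDBW} of placing each layer orthogonally to the preceding directions. We place the layers in a decreasing chain of random subspaces, with dimensions read off from Milman's ellipsoid \cite{Milman}. Controlling random sections by covering numbers is a standard method of convex geometry, see e.g.\ \cite{LPT}. The receiver uses robust linear filters in the spirit of \cite{VP} and cancels a nuisance subspace as in \cite{SF}. Its choice of filter is correlated with the noise, and we bound the resulting bias by the method of Russo and Zou \cite{RZ}.

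\subsection{Notations}
We write $\log$ for the binary logarithm and $\log^+x=\max\{\log x,0\}$, and we set
\[
\lambda=\sqrt{\log n},\qquad \Gamma=2^{\lambda}.
\]
Thus $\Gamma=n^{o(1)}$, while $\Gamma$ exceeds every fixed power of $\lambda$. The Euclidean norm is $\|\cdot\|$, and $\B$ is the Euclidean unit ball of the space at hand. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order. A finite sequence $x$ has Fourier transform $\FT x(\omega)=\sum_kx_ke^{-\mathrm{i}k\omega}$ and spectral peak $\sn{x}=\max_\omega|\FT x(\omega)|$. Parseval's identity gives $\|x\|\le\sn{x}$ and $\|x*y\|\le\sn{x}\|y\|$, where $*$ is convolution. Constants in $\cO(\cdot)$ depend only on the fixed parameters of the model and on the error bounds. Throughout, $n$ is sufficiently large.

\subsection{Organization}
Section~\ref{sec:model} defines the channel and the codes. Section~\ref{sec:main} states and proves the capacity theorems, and Section~\ref{sec:int} evaluates them for particular noise classes. Section~\ref{sec:con} lists what remains open. The longer auxiliary proofs are in the appendices.

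\section{System Model and Coding Preliminaries}\label{sec:model}

\subsection{Colored Gaussian Channel with Unknown State}
Fix $P>0$ and $\kappa,\mu\ge0$. Let $K=\Theta(n^\kappa)$ be a positive integer and put $\nb=n+K-1$. An input $x\in[-P,P]^n$ produces the output
\[
Y=h*x+Z\in\R^{\nb},\qquad Z\sim\cN(0,\Sigma),
\]
where $h\in\R^K$ is the channel impulse response (CIR). We also write $h*x=Hx=T_xh$, with convolution matrices $H\in\R^{\nb\times n}$ and $T_x\in\R^{\nb\times K}$. The state $(h,\Sigma)$ is constant during the block. The terminals know only that it lies in $\cH\times\cS$, where the nonempty sets $\cH=\cH_n$ and $\cS=\cS_n$ may depend on $n$. The model of \cite{SD} is the case of two singletons.

\subsection{Identification Coding}
\begin{definition}[DI code]
An $(n,M,e_1,e_2)$-DI code for $(\cH,\cS)$ consists of codewords $c_1,\dots,c_M\in[-P,P]^n$ and Borel sets $\mathbb D_1,\dots,\mathbb D_M\subseteq\R^{\nb}$ such that
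\[
\Pr(h*c_i+Z\notin\mathbb D_i)\le e_1,\qquad \Pr(h*c_j+Z\in\mathbb D_i)\le e_2
\]
for all $i$, all $j\ne i$ and all $(h,\Sigma)\in\cH\times\cS$. These are the type I and type II errors. The largest possible $M$ is denoted by $M^*=M^*(n,e_1,e_2)$.
\end{definition}

\begin{definition}[DI capacity]
The capacity $\CI(\cH,\cS)$ is the supremum of all $R$ such that, for every $e_1,e_2>0$, we have $M^*\ge2^{(n\log n)R}$ for all large $n$.
\end{definition}

\section{Identification Capacity with Unknown Covariance and ISI}\label{sec:main}

\subsection{Main Results}
Fix a constant $L\ge2$. We impose three conditions on the states.
\begin{itemize}
\item \textbf{C1 (Bounded Taps):} $|h_k|\le L$ for all $k$.
\item \textbf{C2 (Frequency Spectrum):} $\frac1{2\pi}\int_{-\pi}^{\pi}\log^+\big(1/|\FT h(\omega)|\big)\,d\omega\le L$.
\item \textbf{C3 (Covariance Matrix):} $L^{-1}n^{-\mu}I\preceq\Sigma\preceq Ln^{\mu/2}I$.
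\end{itemize}
Condition C1 is the form in which stability is used in \cite{SD}, and C3 is the condition of \cite{SD} with explicit constants. Condition C2 holds for a suitable $L$ whenever $|\FT h|$ is bounded below by a positive constant, as assumed there. From now on, $e_1,e_2>0$ are fixed with $e_1+e_2<1$.

\begin{theorem}\label{th:all}
Let $\kappa+\mu/2<1$. Let $\cH$ consist of all CIRs satisfying C1 and C2, and let $\cS$ consist of all covariances satisfying C3. Then
\[
\CI(\cH,\cS)=\min\Big\{\frac12-\frac\mu4,\ 1-\kappa-\frac\mu2\Big\},
\]
and $\log M^*=\CI(\cH,\cS)\,n\log n+\cO(n\sqrt{\log n})$.
\end{theorem}

For a compact convex set $\cS$ of covariances, define the \emph{noise body} and its volume radius by
\[
\U=\bigcup_{\Sigma\in\cS}\Sigma^{1/2}\B\subset\R^{\nb},\qquad \rho_n=\Big(\frac{\Vol\U}{\Vol\B}\Big)^{1/\nb}.
\]
The set $\U$ is compact and symmetric. It is also convex, because $y\in\Sigma^{1/2}\B$ is equivalent to $yy^T\preceq\Sigma$ and the map $y\mapsto yy^T$ is convex for $\preceq$. Under C3,
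\begin{equation}\label{eq:sandwich}
\alpha_*\B\subseteq\U\subseteq\sqrt L\,n^{\mu/4}\B,\qquad \alpha_*\triangleq(Ln^{\mu})^{-1/2}.
\end{equation}

\begin{theorem}\label{th:vol}
Let $\kappa+\mu/2<1$. Let the members of $\cH$ satisfy C1 and C2, and let $\cS$ be a compact convex set of covariances satisfying C3. Assume that $\kappa+\mu/4\le1/2$, or that one of $\cH$ and $\cS$ is a singleton. Then, for every $h\in\cH$,
\[
n\log\frac{\sqrt n}{\rho_n}-\cO(n\sqrt{\log n})\le\log M^*\le n\log\frac{(1+\|h\|)\sqrt n}{\rho_n}+\cO(n).
\]
In particular, if $\cH$ contains a CIR with $\|h\|=\cO(1)$, then
\begin{equation}\label{eq:volcap}
\CI(\cH,\cS)=\frac12-\limsup_{n\to\infty}\frac{\log\rho_n}{\log n}.
\end{equation}
\end{theorem}

\begin{proof}
The lower bounds of both theorems are proved in Subsection~\ref{sec:ach}, and the upper bounds in Subsection~\ref{sec:conv}.
\end{proof}

Taking two singletons in Theorem~\ref{th:vol} and using \eqref{eq:sandwich} and $\|h\|\le L\sqrt K$, we improve both sides of \eqref{eq:old} in its original setting.

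\begin{corollary}\label{cor:known}
A known channel satisfying C1--C3 with $\kappa+\mu/2<1$ has
\[
\frac12-\frac\mu4\le\CI\le\frac{1+\kappa+\mu}{2}.
\]
\end{corollary}

\subsection{Achievability}\label{sec:ach}
Put $\gamma_n=1$ if $\cH$ or $\cS$ is a singleton, and $\gamma_n=\max\{1,n^{\kappa+\mu/4-1/2}\}$ otherwise.

\begin{proposition}\label{pr:ach}
Let $\kappa+\mu/2<1$, let C1--C3 hold on $\cH\times\cS$, and let $\cS$ be compact and convex. There are DI codes whose error probabilities tend to zero and for which
\[
\log M\ge n\log\frac{\sqrt n}{\rho_n\gamma_n}-\cO(n\lambda).
\]
\end{proposition}

This contains the lower bound of Theorem~\ref{th:vol}, where $\gamma_n=1$, and that of Theorem~\ref{th:all}, where $\rho_n=\sqrt L\,n^{\mu/4}$. The rest of the subsection proves the proposition.

\textbf{Codebook Construction:}
Every codeword begins with the same pilot. Let $m$ be the power of two in $[n/\lambda,2n/\lambda)$. Take $a,a'\in\{\pm1\}^m$ with $|\FT a|^2+|\FT a'|^2\equiv2m$. Such a Golay pair \cite{Golay} is obtained from $(1),(1)$ by repeatedly replacing $a,a'$ with the concatenations $(a,a'),(a,-a')$. Set
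\[
q=P\,(a,0^{K-1},a',0^{K-1},0^N),\qquad N=n-2(m+K-1)=n-\cO(n/\lambda).
\]
Let $\X\subset\R^n$ be the space of vectors supported on the last $N$ coordinates. The two pilot blocks and $\X$ excite disjoint sets of output coordinates, so
\begin{equation}\label{eq:pilot}
T_q^TT_q=2mP^2I,\qquad T_q^TT_x=0\quad(x\in\X).
\end{equation}

Let $\cH_0$ be a maximal subset of $\cH$ that is $1/n$-separated in $\sn{\cdot}$. Since $\sn{h}\le LK$ on $\cH$, the volumetric bound gives $|\cH_0|\le(1+2LKn)^K=2^{o(n)}$.

For $p\in\R^n$ let $\V(p)$ be the column space of $T_p$. It contains $h*p$ for every $h$. If $\cS=\{\Sigma\}$ is a singleton, we add the columns of $\Sigma T_q$ to $\V(p)$. In all cases $\dim\V(p)\le2K$. For $t>0$ define the closed symmetric convex set
\[
\W(p,t)=\U+t\B+\V(p).
\]
It collects the disturbances that a receiver filter must suppress. To count the directions that they leave free, we compare $\U$ with an ellipsoid.

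\begin{lemma}[covering ellipsoid]\label{le:ell}
There is a centered ellipsoid $\cE\subset\R^{\nb}$ with semi-axes $\alpha_1,\dots,\alpha_{\nb}\ge\alpha_*$ such that $2^{\cO(n)}$ translates of $\cE$ cover $\U$ and $\sum_i\log\alpha_i\le\nb\log\rho_n+\cO(n)$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:ell}.\end{proof}

Write $\nu(t)=\#\{i:\alpha_i>t\}$.

\begin{lemma}[random sections]\label{le:sec}
There is a positive integer $s=\cO(n/\lambda)$ with the following property. Let $p\in\R^n$ and $\alpha_*\le t\le P\sqrt n$. Let $\X'$ be a subspace of $\X$ of dimension larger than $\nu(t)+s$, and let $\F$ be a uniformly random subspace of $\X'$ of codimension $\nu(t)+s$. With probability at least $1-2^{-n}$,
\begin{equation}\label{eq:sec}
g\in\cH_0,\quad v\in\F,\quad g*v\in\W(p,t)\qquad\Longrightarrow\qquad\|v\|\le\Gamma^2t.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:sec}.\end{proof}

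For $l\ge1$, define the radius, the resolution and the dimension of layer $l$ by
\[
r_l=\frac{P\sqrt n}{8\lambda\,\Gamma^{l-1}},\qquad t_l=\frac{r_l}{\Gamma^{12}\gamma_n},\qquad d_l=N-l+1-\nu(t_l)-s .
\]
The $d_l$ decrease strictly. Let $J_0$ be the number of $l$ with $t_l\ge\alpha_*$, and let $J$ be the number of $l\le J_0$ with $d_l\ge2$. Since $t_1/\alpha_*\le n^{\cO(1)}$, we have $J\le J_0=\cO(\lambda)$.

Messages will be the leaves $(b_1,\dots,b_J)$ of a tree whose edges are labelled by unit vectors. With the node $(b_1,\dots,b_{l-1})$ we associate the partial sum
\[
p_l=q+\sum_{k<l}r_kb_k .
\]

\begin{lemma}[code tree]\label{le:tree}
There is a finite tree of depth $J$ in which each node $(b_1,\dots,b_{l-1})$, $l\le J$, carries a $d_l$-dimensional subspace $\F_l\subseteq\X$, such that:
\begin{enumerate}
\item[(i)] along every path, $b_l\in\F_l$, $\|b_l\|_\infty\le4\lambda/\sqrt n$ and, for $l<J$, $\F_{l+1}\subseteq\F_l\cap b_l^\perp$;
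\item[(ii)] \eqref{eq:sec} holds for $(\F_l,p_l,t_l)$;
\item[(iii)] the node has at least $2^{-d_l/2-1}(\Gamma/8)^{d_l-1}$ children, whose labels are at mutual distance at least $8/\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:tree}.\end{proof}

\textbf{Rate Analysis:}
For $l\le J_0$ we have $d_l-1=\nb-\nu(t_l)-\cO(n/\lambda)$, and $d_l-1\le0$ when $J<l\le J_0$. By (iii), the number $M$ of leaves therefore satisfies
\[
\log M\ge\lambda\sum_{l\le J}(d_l-1)-4nJ\ge\lambda\sum_{l\le J_0}\big(\nb-\nu(t_l)\big)-\cO(n\lambda).
\]
The last sum counts the pairs $(i,l)$ with $\alpha_i\le t_l$. Since $t_l=2^{-\lambda(l-1)}t_1$ and $\alpha_i\ge\alpha_*$, each $i$ occurs in at least $\lambda^{-1}\log(t_1/\alpha_i)$ pairs. Lemma~\ref{le:ell} gives
\[
\log M\ge\nb\log\frac{t_1}{\rho_n}-\cO(n\lambda)=n\log\frac{\sqrt n}{\rho_n\gamma_n}-\cO(n\lambda),
\]
where we used $K\log n=o(n)$.

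\textbf{Encoding:}
The message $(b_1,\dots,b_J)$ is sent as $c=q+\sum_{l\le J}r_lb_l$. The pilot and the sum have disjoint supports, and the entries of the sum are at most $2r_1\cdot4\lambda/\sqrt n=P$ in absolute value. The peak constraint holds.

\textbf{Decoding:}
Each edge of the tree is given one filter for each $g\in\cH_0$.

\begin{lemma}[filters]\label{le:filter}
For each $(b_1,\dots,b_l)$ in the tree and each $g\in\cH_0$ there is $u_{l,g}\in\R^{\nb}$ such that $\ip{u_{l,g}}{g*v}=\ip{b_l}{v}$ for all $v\in\F_l$, and
\[
u_{l,g}\perp\V(p_l),\qquad\|u_{l,g}\|\le\Gamma^2,\qquad u_{l,g}^T\Sigma u_{l,g}\le\Gamma^4t_l^2\quad\text{for all }\Sigma\in\cS .
\]
\end{lemma}
\begin{proof}
The gauge $\|\cdot\|_{\W}$ of $\W=\W(p_l,t_l)$ is a seminorm on $\R^{\nb}$. By (ii) and homogeneity, $\|v\|\le\Gamma^2t_l\|g*v\|_{\W}$ on $\F_l$. Hence $g*v\mapsto\ip{b_l}{v}$ is a well-defined functional on $g*\F_l$, bounded by $\Gamma^2t_l\|\cdot\|_{\W}$. Extend it to $\R^{\nb}$ by the Hahn--Banach theorem. The extension is at most $\Gamma^2t_l$ in absolute value on $\W$. The three claims follow because $\W$ contains $\V(p_l)$, $t_l\B$ and $\Sigma^{1/2}\B$.
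\end{proof}

The receiver estimates the CIR by $\hat h(y)=T_q^Ty/(2mP^2)$. Let $\psi:\R^K\to\cH_0$ pick a nearest point in $\sn{\cdot}$, with ties broken in a fixed order. Let $\xi\sim\cN(0,\tau^2I_K)$ with $\tau=\Gamma^{-6}K^{-1/2}$. For the message $(b_1,\dots,b_J)$, the decoding measures and the decoding set are
\[
S_l(y)=\E_\xi\big\langle u_{l,\psi(\hat h(y)+\xi)},\,y\big\rangle,\qquad
\mathbb D=\big\{y:\ S_l(y)\ge r_l(1-8\Gamma^{-2})\ \text{for all }l\le J\big\}.
\]
The variable $\xi$ is integrated out, so the decoder is deterministic. The averaging makes the filter depend only weakly on the pilot noise, which may be correlated with the rest of $Z$.

\begin{lemma}[accuracy of the decoding measure]\label{le:acc}
Suppose that the transmitted message $(b_1',\dots,b_J')$ satisfies $b_k'=b_k$ for $k<l$, and put $w=\sum_{k\ge l}r_kb_k'$. Uniformly over the states and the messages,
\[
\E\,\big|S_l(Y)-\ip{b_l}{w}\big|=\cO(r_l\Gamma^{-3}).
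\]
\end{lemma}
\begin{proof}
By \eqref{eq:pilot}, the estimation error is $\Delta=\hat h(Y)-h=T_q^TZ/(2mP^2)$. It is centered Gaussian, and by C3
\begin{equation}\label{eq:delta}
\mathrm{Cov}[\Delta]\preceq\frac{Ln^{\mu/2}}{2mP^2}\,I=\cO(\lambda n^{\mu/2-1})\,I .
\end{equation}
We have $Y=h*p_l+h*w+Z$ with $w\in\F_l$ and $\|w\|\le2r_l$. Write $g=\psi(h+\Delta+\xi)$. Lemma~\ref{le:filter} gives
\[
S_l(Y)-\ip{b_l}{w}=\underbrace{\E_\xi\ip{u_{l,g}}{(h-g)*w}}_{A_1}+\underbrace{\E_\xi\ip{u_{l,g}}{Z}}_{A_2}.
\]

Since $h$ is within $1/n$ of $\cH_0$, we have $\sn{h-g}\le2\sn{\Delta+\xi}+1/n$. By \eqref{eq:delta} and Lemma~\ref{le:elem}(b) in Appendix~\ref{ap:elem},
\[
\E\sn{\Delta}=\cO\big(\lambda^{3/2}n^{(\kappa+\mu/2-1)/2}\big),\qquad\E\sn{\xi}=\cO(\lambda\Gamma^{-6}).
\]
The first quantity is polynomially small because $\kappa+\mu/2<1$. Therefore $\E|A_1|\le2r_l\Gamma^2\,\E\sn{h-g}=\cO(r_l\Gamma^{-3})$.

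For $A_2$ we use the Donsker--Varadhan inequality $\E_{Q'}f\le D(Q'\|Q)+\ln\E_Qe^f$, where $D$ is relative entropy in nats. Fix $Z$ and take
\[
Q'=\cN(h+\Delta,\tau^2I),\qquad Q=\cN(h,\tau^2I),\qquad f(z)=\frac{\ip{u_{l,\psi(z)}}{Z}^2}{4\Gamma^4t_l^2}.
\]
Together with the Cauchy--Schwarz inequality this yields
\[
A_2^2\le4\Gamma^4t_l^2\Big(\frac{\|\Delta\|^2}{2\tau^2}+\ln\E_Qe^f\Big).
\]
The measure $Q$ does not depend on $Z$. For fixed $z$, the variable $\ip{u_{l,\psi(z)}}{Z}$ is centered Gaussian with variance at most $\Gamma^4t_l^2$, so $\E_Ze^{f(z)}\le\sqrt2$. Jensen's inequality and \eqref{eq:delta} give
\[
\E A_2^2\le2\Gamma^4t_l^2\Big(1+\frac{\E\|\Delta\|^2}{\tau^2}\Big)=\Gamma^4t_l^2\cdot\cO\big(1+\lambda\Gamma^{12}K^2n^{\mu/2-1}\big).
\]
If neither set is a singleton, this is $\cO(\Gamma^{18}\gamma_n^2t_l^2)=\cO(r_l^2\Gamma^{-6})$.

If $\cH$ is a singleton, then $g=h$ and $\E A_2^2\le\Gamma^4t_l^2$. If $\cS=\{\Sigma\}$, then $u_{l,g}^T\Sigma T_q=0$ for all $g\in\cH_0$. The Gaussian vector $(\ip{u_{l,g}}{Z})_{g\in\cH_0}$ is then independent of $\Delta$, and again $\E A_2^2\le\Gamma^4t_l^2$. In both cases this is at most $r_l^2\Gamma^{-6}$.
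\end{proof}

\textbf{Type I:}
If the tested message was sent, then $\ip{b_l}{w}=r_l$ at every level, since the directions along a path are orthonormal. By Lemma~\ref{le:acc} and Markov's inequality, each of the $J$ tests fails with probability $\cO(1/\Gamma)$. The type I error is $\cO(\lambda/\Gamma)\to0$.

\textbf{Type II:}
Suppose that another message was sent, and let $l$ be the first index with $b_l'\ne b_l$. Put $\delta=\|b_l-b_l'\|\ge8/\Gamma$. The vector $w'=\sum_{k>l}r_kb_k'$ is orthogonal to $b_l'$ and has norm at most $2r_l/\Gamma\le r_l\delta/4$. Hence
\[
\ip{b_l}{w}=r_l\ip{b_l}{b_l'}+\ip{b_l-b_l'}{w'}\le r_l\Big(1-\frac{\delta^2}2+\frac{\delta^2}4\Big)\le r_l(1-16\Gamma^{-2}).
\]
Acceptance requires $S_l(Y)-\ip{b_l}{w}\ge8r_l\Gamma^{-2}$, which has probability $\cO(1/\Gamma)$ by Lemma~\ref{le:acc}. This proves Proposition~\ref{pr:ach}.

\subsection{Upper Bound (Converse Proof)}\label{sec:conv}
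We prove two separation properties and follow each with a volume count. Put $\varepsilon=1-e_1-e_2>0$. The first property is the usual two-point argument, as in \cite{SD,CDBWrr}, with the covariance chosen after the pair of codewords.

\begin{lemma}\label{le:sep1}
In every DI code, $H(c_i-c_j)\notin\varepsilon\U$ for all $h\in\cH$ and $i\ne j$.
\end{lemma}
\begin{proof}
Otherwise $\|\Sigma^{-1/2}H(c_i-c_j)\|\le\varepsilon$ for some $\Sigma\in\cS$. By Pinsker's inequality, the two output laws in the state $(h,\Sigma)$ are within $\varepsilon/2$ in total variation. But the probabilities they assign to $\mathbb D_i$ differ by at least $\varepsilon$.
\end{proof}

Since $\U$ is convex and symmetric, the sets $Hc_i+\frac\varepsilon2\U$ are disjoint. By \eqref{eq:sandwich} and $\mu<2$, they lie in $P\sqrt n\,H\B+\sqrt{Ln}\,\B$. Comparing support functions shows that this sum is contained in the ellipsoid $\sqrt{2n}\,(P^2HH^T+LI)^{1/2}\B$. As $\tr HH^T=n\|h\|^2$, the inequality of arithmetic and geometric means gives $\det(P^2HH^T+LI)\le(P^2\|h\|^2+L)^{\nb}$. Thus
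\begin{equation}\label{eq:conv1}
M\le\bigg(\frac{2\sqrt{2n(P^2\|h\|^2+L)}}{\varepsilon\rho_n}\bigg)^{\nb}.
\end{equation}
Since $K\log n=o(n)$, this completes the proof of Theorem~\ref{th:vol}.

For the sets of Theorem~\ref{th:all}, \eqref{eq:conv1} with $h=(1,0,\dots,0)$ gives $\log M\le(\frac12-\frac\mu4)n\log n+\cO(n)$. This settles the case $\kappa+\mu/4\le1/2$. In the remaining case $\kappa>0$, and we use a second property. If the CIR is drawn at random, the signal looks like additional Gaussian noise. A change of codeword can then be cancelled exactly by a change of covariance.

\begin{lemma}\label{le:sep2}
Let $\kappa>0$, and let $\cH$ and $\cS$ be as in Theorem~\ref{th:all}. For large $n$, every DI code satisfies
\[
\sn{c_i-c_j}>\delta_n\triangleq\frac{Kn^{\mu/2}}{6\lambda^2\sqrt n}\qquad(i\ne j).
\]
\end{lemma}
\begin{proof}
Note that $\delta_n\le\sqrt n$. Suppose that $c=c_i$ and $c'=c_j=c+v$ satisfy $\sn{v}\le\delta_n$. Draw $h\sim\cN(0,\Lambda)$, independently of the noise, with
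\[
\Lambda=\frac{\lambda^2}{K}\Big(I+\frac1nT_c^TT_c\Big)^{-1}.
\]

\emph{The output laws can be made equal.} We have $\|T_c\Lambda^{1/2}\|\le\lambda\sqrt{n/K}$ and $\|T_v\Lambda^{1/2}\|\le\lambda\delta_n/\sqrt K$. Hence the matrix
\[
\Omega=T_{c'}\Lambda T_{c'}^T-T_c\Lambda T_c^T=T_v\Lambda T_c^T+T_c\Lambda T_v^T+T_v\Lambda T_v^T
\]
has norm at most $3\lambda^2\sqrt n\,\delta_n/K=n^{\mu/2}/2$. Both $\Sigma=n^{\mu/2}I$ and $\Sigma'=\Sigma-\Omega$ therefore satisfy C3. Sending $c$ with noise covariance $\Sigma$ and sending $c'$ with noise covariance $\Sigma'$ produce the same output law, $Q=\cN(0,T_c\Lambda T_c^T+\Sigma)$. With $\eta=\Pr(h\notin\cH)$, the two error constraints give
\[
1-e_1-\eta\le Q(\mathbb D_i)\le e_2+\eta .
\]
This is a contradiction once $\eta<\varepsilon/2$, so it suffices to show that $\eta\to0$ uniformly in $c$.

\emph{The random CIR is admissible.} Each tap has variance at most $\lambda^2/K$. Thus C1 fails with probability at most $2K\exp(-L^2K/(2\lambda^2))$, which tends to zero because $\kappa>0$.

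For C2, let $\phi_\omega=(e^{-\mathrm{i}k\omega})_{k=0}^{K-1}$ and $\chi(\omega)=1+\|T_c\phi_\omega\|^2/(nK)$. The average of $\chi$ over $\omega$ is $1+\|c\|^2/n\le1+P^2$. By the Cauchy--Schwarz inequality,
\[
\E|\FT h(\omega)|^2=\phi_\omega^*\Lambda\phi_\omega\ge\frac{K^2}{\phi_\omega^*\Lambda^{-1}\phi_\omega}=\frac{\lambda^2}{\chi(\omega)}.
\]
So the real or the imaginary part of $\FT h(\omega)$ is centered Gaussian with variance at least $\lambda^2/(2\chi(\omega))$. Now $\log^+x\le2\sqrt x$, and a standard normal variable has a finite absolute moment of order $-1/2$. Consequently
\[
\E\log^+\big(1/|\FT h(\omega)|\big)=\cO\big(\chi(\omega)^{1/4}\lambda^{-1/2}\big).
\]
Averaging over $\omega$ and applying Markov's inequality shows that C2 fails with probability $\cO(\lambda^{-1/2})$.
\end{proof}

Let $\B_{\rm s}=\{v\in\R^n:\sn{v}\le1\}\subseteq\B$. Let $\theta$ be uniform on the unit sphere and let $\zeta$ be standard Gaussian in $\R^n$. Integration in polar coordinates, Jensen's inequality and Lemma~\ref{le:elem}(b) give
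\[
\Big(\frac{\Vol\B}{\Vol\B_{\rm s}}\Big)^{1/n}=\big(\E\sn{\theta}^{-n}\big)^{-1/n}\le\E\sn{\theta}=\frac{\E\sn{\zeta}}{\E\|\zeta\|}=\cO(\lambda).
\]
By Lemma~\ref{le:sep2}, the sets $c_i+\frac{\delta_n}2\B_{\rm s}$ are disjoint, and they lie in $(P+1)\sqrt n\,\B$. Hence $M^{1/n}=\cO(\lambda\sqrt n/\delta_n)$, that is,
\[
\log M\le\Big(1-\kappa-\frac\mu2\Big)n\log n+\cO(n\log\log n).
\]
This completes the proof of Theorem~\ref{th:all}.

\section{Interpretation of the Capacity Formulas}\label{sec:int}

The bounds \eqref{eq:old} move in opposite directions as $\kappa$ and $\mu$ grow, and \cite{SD} leaves open how the capacity depends on these parameters. For a known channel, the two parameters do not determine the capacity when $\mu>0$. Indeed, if $\|h\|=\cO(1)$ and $\Sigma=n^{\vartheta}I$ with $-\mu\le\vartheta\le\mu/2$, then \eqref{eq:volcap} gives $(1-\vartheta)/2$. In particular, the lower bound of Corollary~\ref{cor:known} is attained. For the whole class, Theorem~\ref{th:all} shows that the capacity is concave, piecewise affine and nonincreasing in both parameters. It tends to zero as $\kappa+\mu/2\to1$.

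\textbf{Joint uncertainty:}
Start from the sets of Theorem~\ref{th:all}. If we replace $\cH$ by one CIR of bounded energy, or $\cS$ by its largest element $Ln^{\mu/2}I$, then Theorem~\ref{th:vol} gives capacity $1/2-\mu/4$ throughout $\kappa+\mu/2<1$. The further loss of $\kappa+\mu/4-1/2$ beyond the threshold thus needs both uncertainties. It occurs even for $\mu=0$, where the capacity is $\min\{1/2,1-\kappa\}$ although the covariance is known up to a constant factor. It also shows that the threshold $1/2$ in the hypothesis of Theorem~\ref{th:vol} cannot be raised.

\textbf{The noise body:}
A single covariance has volume radius $(\det\Sigma)^{1/(2\nb)}$. Under \eqref{eq:volcap}, ignorance of $\Sigma$ therefore costs rate to the extent that $\U$ is larger than the largest of its ellipsoids. The next two subsections show that both outcomes occur.

\subsection{Stationary Noise}
\begin{proposition}\label{pr:stat}
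If $\cS$ is a compact convex set of Toeplitz covariances satisfying C3, then
\[
\max_{\Sigma\in\cS}(\det\Sigma)^{1/(2\nb)}\le\rho_n\le\cO(\lambda)\max_{\Sigma\in\cS}(\det\Sigma)^{1/(2\nb)} .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{ap:stat}.\end{proof}

Whenever \eqref{eq:volcap} applies to such a set, the capacity equals that of its worst covariance. No smoothness of the noise spectrum is needed. For example, let $\cS$ consist of all Toeplitz covariances that satisfy C3 and have variance at most $n^\vartheta$ per sample, where $-\mu\le\vartheta\le\mu/2$. The determinant is largest at $n^\vartheta I$, and the capacity is $(1-\vartheta)/2$.

\subsection{Sparse Interference}
Let $K=1$, $h=1$, $0<\mu\le2/3$ and $0\le\beta\le1$. Let $\cS$ be the convex hull of the matrices $n^{-\mu}I+n^{\mu/2}ww^T$, where $\|w\|\le1$ and $w$ has at most $k=\lceil n^\beta\rceil$ nonzero entries. This describes weak white noise together with interference of unknown sparse waveforms.

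\begin{proposition}\label{pr:sparse}
Every sequence of known covariances from $\cS$ has capacity $(1+\mu)/2$, whereas
\[
\CI(\{1\},\cS)=\min\Big\{\frac{1+\mu}2,\ 1-\frac\beta2-\frac\mu4\Big\}.
\]
\end{proposition}
\begin{proof}
Each $\Sigma\in\cS$ satisfies C3, and $n^{-\mu}\le(\det\Sigma)^{1/n}\le n^{-1}\tr\Sigma\le2n^{-\mu}$. The first claim follows from \eqref{eq:volcap}.

The body $\U$ contains $n^{-\mu/2}\B$ and all the vectors $n^{\mu/4}w$. Restrict a sign vector to $k$ coordinates, divide by $\sqrt k$, and average over all choices of coordinates. This shows that $\U$ contains the cube $n^{\mu/4}(\sqrt k/n)[-1,1]^n$, whose volume radius is of order $n^{\mu/4}\sqrt{k/n}$. In the other direction, $\max_{y\in\U}\ip{\zeta}{y}\le n^{-\mu/2}\|\zeta\|+n^{\mu/4}\sqrt k\,\|\zeta\|_\infty$ for every $\zeta$. Urysohn's inequality \eqref{eq:ury} then gives $\rho_n\le n^{-\mu/2}+\cO(\lambda n^{\mu/4}\sqrt{k/n})$. Hence $\log\rho_n/\log n\to\max\{-\mu/2,\ \mu/4+(\beta-1)/2\}$, and \eqref{eq:volcap} applies.
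\end{proof}

The two capacities differ when $\beta>1-3\mu/2$. At $\beta=1$ the set has the same capacity as the entire class C3, although each of its members is as good as the quietest noise that C3 allows. The proof of Lemma~\ref{le:sep1} remains valid if the decoding sets depend on the state, so revealing $\Sigma$ to the receiver does not remove this gap.

\section{Conclusions}\label{sec:con}
For $\kappa+\mu/2<1$ we determined the DI capacity of the class C1--C3 when the terminals know nothing else about the channel. Under the hypotheses of \eqref{eq:volcap} we also determined it for every compact convex set of covariances. Both results hold for all fixed error bounds with $e_1+e_2<1$.

Several questions remain. The CIRs in Lemma~\ref{le:sep2} may have deep fades. For the smaller class without spectral nulls and for $\kappa+\mu/4>1/2$, we prove that $1-\kappa-\mu/2$ is achievable but not that it is optimal. For a non-convex set of covariances, the volume formula applied to its convex hull gives only a lower bound. Finally, our codes come from a probabilistic argument, and we give no efficient construction.

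\appendices

\section{Proof of Lemma~\ref{le:ell}}\label{ap:ell}
Milman's theorem \cite{Milman}, \cite[Ch.~7]{Pisier} provides an absolute constant $C_{\rm M}$ with the following property. For every symmetric convex body in $\R^d$ there is a centered ellipsoid of the same volume such that at most $2^{C_{\rm M}d}$ of its translates cover the body.

Let $\cE_0$ be this ellipsoid for $\U$. Obtain $\cE\supseteq\cE_0$ by extending every semi-axis shorter than $\alpha_*$ to length $\alpha_*$. By \eqref{eq:sandwich}, $\cE\subseteq\cE_0+\alpha_*\B\subseteq\cE_0+\U$. The last set is covered by $2^{C_{\rm M}\nb}$ translates of $2\cE_0$. Hence $\Vol\cE\le2^{(C_{\rm M}+1)\nb}\Vol\U$, as required. \qed

\section{Two Elementary Estimates}\label{ap:elem}
Part (b) below is a form of the Salem--Zygmund bound \cite{SZ}.

\begin{lemma}\label{le:elem}
(a) Let $\theta$ be uniform on the unit sphere of $\R^d$, and let $\F$ be a subspace of codimension $k$, where $1\le k<d$. Then $\Pr(\dist(\theta,\F)\le\delta)\le2^{d/2}\delta^k$ for all $\delta>0$. The same holds for a fixed unit vector and a uniformly random subspace.

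(b) Let $\zeta\in\R^k$, $k\le n$, be centered Gaussian with covariance $\preceq\sigma^2I$. Then $\E\sn{\zeta}=\cO(\sigma\lambda\sqrt k)$.
\end{lemma}
\begin{proof}
(a) The probability is the fraction of $\Vol\B$ occupied by the cone over the event. This cone lies in $(\B\cap\F)+\delta(\B\cap\F^\perp)$. That set has volume at most $\delta^k2^{d/2}\Vol\B$, because $(\B\cap\F)+(\B\cap\F^\perp)\subseteq\sqrt2\,\B$. The second statement follows by rotation invariance.

(b) Let $j=\lceil\log n\rceil$. The trigonometric polynomial $(\FT\zeta)^j$ has at most $jk$ coefficients. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\sn{\zeta}^{2j}\le\frac{jk}{2\pi}\int_{-\pi}^{\pi}|\FT\zeta(\omega)|^{2j}\,d\omega .
\]
The real and imaginary parts of $\FT\zeta(\omega)$ are centered Gaussian, and their variances sum to at most $k\sigma^2$. Minkowski's inequality gives $\E|\FT\zeta(\omega)|^{2j}\le(2jk\sigma^2)^j$. Thus $\E\sn{\zeta}\le(jk)^{1/(2j)}\sigma\sqrt{2jk}\le2\sigma\sqrt{2jk}$.
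\end{proof}

\section{Proof of Lemma~\ref{le:sec}}\label{ap:sec}
Fix $g\in\cH_0$, write $\nu=\nu(t)$, and let $G:\X\to\R^{\nb}$ be the map $v\mapsto g*v$.

\emph{Step 1: $G$ has few small singular values.} Let $x_1,\dots,x_N$ be orthonormal right singular vectors of $G$, with singular values $\sigma_i$. Then $\sigma_i^2=\frac1{2\pi}\int|\FT g|^2|\FT x_i|^2$. Each $\frac1{2\pi}|\FT x_i|^2$ is a probability density, and $\sum_i|\FT x_i|^2\equiv N$. The function $y\mapsto\log^+(1/y)$ is convex, so Jensen's inequality and C2 give
\[
\sum_i\log^+(1/\sigma_i)\le\frac N{2\pi}\int_{-\pi}^{\pi}\log^+\big(1/|\FT g(\omega)|\big)\,d\omega\le Ln .
\]
Hence at most $Ln/\lambda$ singular values are below $1/\Gamma$.

Let $\Pi$ be the orthogonal projection onto the complement of the $\nu$ axes of $\cE$ with $\alpha_i>t$. Then $\Pi\cE\subseteq t\B$. The bounds $\|Gv\|\ge\|v\|/\Gamma$ and $\Pi Gv=Gv$ hold together on a subspace of $\X$ of codimension at most $\nu+Ln/\lambda$. By the min-max principle, $\Pi G$ has at most that many singular values below $1/\Gamma$. Let $\mathbb L\subseteq\X$ be the span of the corresponding right singular vectors. Then
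\begin{equation}\label{eq:L}
\dim\mathbb L\le\nu+Ln/\lambda,\qquad\dist(v,\mathbb L)\le\Gamma\|\Pi Gv\|\quad(v\in\X).
\end{equation}

\emph{Step 2: covering the forbidden vectors.} Put
\[
\mathbb A=\{v\in\X':\ \|v\|=\Gamma^2t,\ Gv\in\W(p,t)\}.
\]
The set $\W(p,t)$ is convex and contains $0$. So if \eqref{eq:sec} fails for $g$, then $\F$ meets $\mathbb A$.

For $v\in\mathbb A$, write $Gv=y+y'+z$ with $y\in\U$, $y'\in t\B$ and $z\in\V(p)$. By \eqref{eq:sandwich}, $\|G\|\le LK$ and $t\ge\alpha_*$, we have $\|z\|\le n^{\cO(1)}t$. The possible $z$ are therefore covered by $n^{\cO(K)}=2^{o(n)}$ balls of radius $t$. Combining this with Lemma~\ref{le:ell}, we can split $\mathbb A$ into $2^{\cO(n)}$ pieces, each of which $G$ maps into a translate of $\cE+2t\B$.

Two points $v,v'$ of one piece satisfy $\|\Pi G(v-v')\|\le6t$ and $\|v-v'\|\le2\Gamma^2t$. By \eqref{eq:L}, the piece lies in a translate of $(\mathbb L\cap2\Gamma^2t\B)+6\Gamma t\B$. This set is covered by at most $(1+4\Gamma)^{\dim\mathbb L}$ balls of radius $7\Gamma t$. Since $\Gamma^{Ln/\lambda}=2^{Ln}$, that number is at most $2^{\cO(n)}\Gamma^\nu$. After moving the centers into $\mathbb A$, we obtain a cover of $\mathbb A$ by $2^{\cO(n)}\Gamma^\nu$ balls of radius $14\Gamma t$.

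\emph{Step 3: union bound.} The centers lie in $\X'$ and have norm $\Gamma^2t$. By Lemma~\ref{le:elem}(a), $\F$ meets a given ball with probability at most $2^{n/2}(14/\Gamma)^{\nu+s}$. Sum over the balls and over $g\in\cH_0$, and use $\nu+s\le n$. The probability that \eqref{eq:sec} fails is at most $2^{C_1n}\Gamma^{-s}$, with a constant $C_1$ that does not depend on $s$, $p$, $t$ or $\X'$. Take $s=\lceil(C_1+1)n/\lambda\rceil$. \qed

\section{Proof of Lemma~\ref{le:tree}}\label{ap:tree}
For $J=0$ there is nothing to prove. Otherwise, generate one random path as follows. Draw $\F_1$ uniformly among the $d_1$-dimensional subspaces of $\X$. Given $\F_l$, draw $b_l$ uniformly from its unit sphere. For $l<J$, then draw $\F_{l+1}$ uniformly among the $d_{l+1}$-dimensional subspaces of $\F_l\cap b_l^\perp$. Call the path \emph{bad} if at some level $\|b_l\|_\infty>4\lambda/\sqrt n$, or \eqref{eq:sec} fails for $(\F_l,p_l,t_l)$.

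The law of $(\F_1,b_1,\dots,\F_J,b_J)$ is invariant under the orthogonal group of $\X$. In particular, $b_l$ is uniform on the unit sphere of $\X$. A coordinate of such a vector exceeds $x>0$ with probability at most $e^{-Nx^2/2}$ \cite[Lem.~2.2]{Ball}. As $N\ge n/2$, we get $\Pr(\|b_l\|_\infty>4\lambda/\sqrt n)\le2n^{-3}$.

Now condition on $b_1,\dots,b_{l-1}$ only. This fixes $p_l$. By invariance, $\F_l$ is then a uniformly random subspace of $\X\cap\{b_1,\dots,b_{l-1}\}^\perp$, of codimension $N-l+1-d_l=\nu(t_l)+s$. Lemma~\ref{le:sec} applies. The path is therefore bad with probability at most $J(2n^{-3}+2^{-n})\le1/n$.

For an initial segment of a path, let its \emph{risk} be the probability that its random continuation is bad. Choose $\F_1$ with risk at most $1/n$. Suppose that a segment ending in $\F_l$ has risk at most $2^{l-1}/n$. By Markov's inequality, the unit vectors $b_l\in\F_l$ that leave the risk at most $2^l/n$ have measure at least $1/2$. Take as children a maximal $8/\Gamma$-separated set of such vectors.

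The caps of Euclidean radius $8/\Gamma$ around the children cover that set of measure at least $1/2$. By Lemma~\ref{le:elem}(a), applied to a line, each cap has measure at most $2^{d_l/2}(8/\Gamma)^{d_l-1}$. This proves (iii). If $l<J$, choose for each child a subspace $\F_{l+1}$ that does not increase the risk, and continue.

A complete path has risk $0$ or $1$. Those we have selected have risk at most $2^J/n$, which is below $1$ because $J=\cO(\lambda)$. None of them is bad, which proves (i) and (ii). \qed

\section{Proof of Proposition~\ref{pr:stat}}\label{ap:stat}
Urysohn's inequality \cite[Ch.~1]{Pisier} states that, for a convex body $\mathbb A\subset\R^d$ and a standard Gaussian vector $\zeta\in\R^d$,
\begin{equation}\label{eq:ury}
\Big(\frac{\Vol\mathbb A}{\Vol\B}\Big)^{1/d}\le\frac{\E\max_{y\in\mathbb A}\ip{\zeta}{y}}{\E\|\zeta\|}.
\end{equation}

Let $\Sigma_*$ maximize the determinant on $\cS$. The lower bound holds because $\Sigma_*^{1/2}\B\subseteq\U$. For the upper bound, let $\Sigma\in\cS$. Differentiating $\ln\det$ along the segment from $\Sigma_*$ to $\Sigma$ gives $\tr(\Sigma_*^{-1}\Sigma)\le\nb$.

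By the Carath\'eodory--Toeplitz theorem, a positive semidefinite Toeplitz matrix has the form $\Sigma=\int\phi_\omega\phi_\omega^*\,dF(\omega)$, where $\phi_\omega=(e^{-\mathrm{i}k\omega})_{k=0}^{\nb-1}$ and $F$ is a finite positive measure. Put $f_\omega=\Sigma_*^{-1/2}\phi_\omega$. Then $\int\|f_\omega\|^2dF=\tr(\Sigma_*^{-1}\Sigma)\le\nb$, and so
\[
\zeta^T\Sigma_*^{-1/2}\Sigma\,\Sigma_*^{-1/2}\zeta=\int|\zeta^Tf_\omega|^2dF(\omega)\le\nb\,\max_\omega\frac{|\zeta^Tf_\omega|^2}{\|f_\omega\|^2}.
\]
The right side does not depend on $\Sigma$. Its square root therefore bounds the support function of $\Sigma_*^{-1/2}\U$ at $\zeta$.

By C3, the curve $\omega\mapsto f_\omega/\|f_\omega\|$ has Lipschitz constant $n^{\cO(1)}$. It lies within $1/\nb$ of a set of $n^{\cO(1)}$ unit vectors. The usual bound on the maximum of finitely many Gaussian variables gives $\E\max_\omega|\zeta^Tf_\omega|/\|f_\omega\|=\cO(\lambda)$. By \eqref{eq:ury}, the body $\Sigma_*^{-1/2}\U$ has volume radius $\cO(\lambda)$, which is the claim. \qed

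\begin{thebibliography}{99}
\bibitem{AD89} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.
\bibitem{SPBD} M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, ``Deterministic identification over fading channels,'' arXiv:2010.10010, 2020.
\bibitem{Galaxy} H. Boche, C. Deppe, S. Mahmoodi, and G. Omidi, ``Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2025.
\bibitem{CDBW} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap,'' arXiv:2604.11782, 2026.
\bibitem{HB} J. E. W. Huffmann and H. Boche, ``Deterministic identification over additive Gaussian channels,'' arXiv:2608.27243, 2026.
\bibitem{CDBWrr} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Rate-reliability tradeoff for deterministic identification over Gaussian channels,'' arXiv:2602.12182, 2026.
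\bibitem{Li} Y. Li, X. Wang, H. Zhang, J. Wang, W. Tong, G. Yan, and Z. Ma, ``Deterministic identification over channels without CSI,'' arXiv:2205.06523, 2022.
\bibitem{SDisi} M. J. Salariseddigh and C. Deppe, ``Identification for ISI Gaussian channels,'' arXiv:2603.14246, 2026.
\bibitem{SD} M. J. Salariseddigh and C. Deppe, ``Identification for colored Gaussian channels,'' arXiv:2604.04674, 2026.
\bibitem{RV} W. L. Root and P. P. Varaiya, ``Capacity of classes of Gaussian channels,'' \emph{SIAM J. Appl. Math.}, vol.~16, no.~6, pp.~1350--1393, 1968.
\bibitem{Milman} V. D. Milman, ``In\'egalit\'e de Brunn--Minkowski inverse et applications \`a la th\'eorie locale des espaces norm\'es,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~302, pp.~25--28, 1986.
\bibitem{LPT} A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, ``Diameters of sections and coverings of convex bodies,'' \emph{J. Funct. Anal.}, vol.~231, pp.~438--457, 2006.
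\bibitem{VP} S. Verd\'u and H. V. Poor, ``On minimax robustness: A general approach and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~2, pp.~328--340, 1984.
\bibitem{SF} L. L. Scharf and B. Friedlander, ``Matched subspace detectors,'' \emph{IEEE Trans. Signal Process.}, vol.~42, no.~8, pp.~2146--2157, 1994.
\bibitem{RZ} D. Russo and J. Zou, ``How much does your data exploration overfit? Controlling bias via information usage,'' arXiv:1511.05219, 2015.
\bibitem{Golay} M. J. E. Golay, ``Complementary series,'' \emph{IRE Trans. Inf. Theory}, vol.~7, no.~2, pp.~82--87, 1961.
\bibitem{Pisier} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge Univ. Press, 1989.
\bibitem{SZ} R. Salem and A. Zygmund, ``Some properties of trigonometric series whose terms have random signs,'' \emph{Acta Math.}, vol.~91, pp.~245--301, 1954.
\bibitem{Ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997, pp.~1--58.
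\end{thebibliography}

\end{document}
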